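# UNIMODAL DATA SHARPENING FOR HEAVY-TAILED DENSITIES

Claude

*Autonomous unpublished manuscript*

*Abstract:* A kernel density estimator can be made unimodal by moving the data through the least possible $L_1$ distance. For bandwidths of order $n^{-1/5}$, Hall and Kang (2005) showed that data away from the mode and the tails stay fixed, provided the total distance moved is $o(n^{2/5})$. They verified this proviso for smooth tails of order $|x|^{-\alpha}$ with $\alpha>8$. We show that it fails for every $\alpha\le 8$, and we obtain the conclusion without it. Let the kernel be symmetric, unimodal and compactly supported, with an $r$th derivative of bounded variation, $r\ge2$. For a smooth unimodal density whose slope vanishes inside its support only at the mode, one finite moment of order greater than $5/(8r+3)$ suffices. The conclusion holds almost surely and uniformly in the bandwidth. If the mode is nondegenerate and the tails are regular with $\alpha>1+5/(6r+1)$, we also locate the altered data more precisely and improve the uniform rate on the whole line. In particular, the Cauchy density with the biweight kernel is covered, and an infinitely smooth kernel allows every $\alpha>1$.

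*Key words and phrases:* Data sharpening, heavy tails, kernel estimator, shape constraint, unimodality, Wasserstein distance.

## 1. Introduction

A kernel estimate of a unimodal density usually has extra bumps, and the heavier the tails the more of them there are. A method for removing the bumps ought to leave the rest of the estimate alone. That is hardest to guarantee when the tails are heavy, since a great deal must then be changed.

Unimodal density estimators have been studied by Prakasa Rao (1969), Bickel and Fan (1996), Birgé (1997) and Hall and Huang (2002), among others. Braun and Hall (2001) proposed data sharpening, in which the observations are moved until their kernel estimate has the required shape. Wolters (2012) gave a fast heuristic algorithm. Related estimators based on optimal transport were developed by Cumings-Menon (2017), using a regularised quadratic cost, and by Matsuda and Wong (2026), using $p$-Wasserstein projection, $p>1$, onto displacement convex classes. Those results do not apply to $L_1$ sharpening, whose feasible set consists of empirical measures and is not convex.

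The strongest theory known to us for $L_1$ sharpening is that of Hall and Kang (2005), referred to below as HK. Let the bandwidth be $h\asymp n^{-1/5}$, let $D$ be the total distance moved, and suppose that
$$h^2D\to0. \tag{1.1}$$
Their main theorem then says two things. With probability tending to 1, no data move except near the mode and in the tails. Also, uniformly on the line, the estimator changes by $o_p(h)$ and its derivative by $o_p(1)$. HK verified (1.1) for a nondegenerate mode and smooth tails of order $|x|^{-\alpha}$ with $\alpha>8$.

We shall see that (1.1) is false whenever $\alpha\le8$. It therefore fails for Student's $t_3$ distribution, the principal example in HK's simulations. Nevertheless, the first conclusion holds under a fractional moment condition. For a nondegenerate mode and regular tails the second holds as well, with a better rate, down to a value of $\alpha$ that is below $3/2$ for all kernels we consider and tends to 1 as the kernel becomes smoother.

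Condition (1.1) bounds the local effect of sharpening by its total cost. With heavy tails the cost is dominated by outliers, and one must exclude the possibility that the optimum disturbs the centre in order to save on them. The main obstacle is that a configuration of points can oscillate strongly on the scale $h$ while its kernel estimate is flat, so it cannot simply be cut and joined to another. We remove the oscillation by writing the configuration approximately as a mixture of layers, each levelled off at its own height, and adding a monotone density to fill the gap.

Two other ingredients are borrowed. The final exchange step is a local form of HK's argument. Repeated comparison on nested intervals is a standard device in regularity theory for variational problems (Giaquinta (1983)).

Section 2 defines the estimator, Section 3 states the results, and Section 4 gives examples. Proofs are in Section 5.

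## 2. Methodology

Call a function unimodal if it is nondecreasing to the left of some point and nonincreasing to its right. Let $\mathcal X=(X_1,\dots,X_n)$ be a random sample from a unimodal density $f$ with mode $m$. Write $K_h(x)=K(x/h)/h$, and for $\mathcal Y\in\mathbb R^n$ put
$$\hat f_{\mathcal Y}(x)=n^{-1}\sum_iK_h(x-Y_i),\qquad D(\mathcal X,\mathcal Y)=\sum_i|X_i-Y_i|.$$
A *sharpened dataset* is any minimiser of $D(\mathcal X,\mathcal Y)$ subject to $\hat f_{\mathcal Y}$ being unimodal. For the kernels below one exists, because the feasible set is closed and nonempty. Our results apply to all minimisers.

Let $\xi$ and $\mu$ be the empirical measures of $\mathcal X$ and $\mathcal Y$. Write $\bar\mu(x)=\mu(x,\infty)$ and $H=\bar\mu-\bar\xi$. Then
$$D(\mathcal X,\mathcal Y)=\int\#\{i: x\text{ lies between }X_i\text{ and }Y_i\}\,dx\ \ge\ n\int|H|, \tag{2.1}$$
with equality when the two datasets are ordered alike; compare Vallender (1974). So for a sharpened dataset equality holds, and $\mu$ minimises $\int|H|$ over feasible empirical measures. It follows that if $H=0$ on an open set, then $Y_i=X_i$ whenever either point lies in that set.

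## 3. Theoretical Properties

Let $K$ be a symmetric unimodal probability density that is positive exactly on $(-1,1)$. Suppose that, for an integer $r\ge2$, $K^{(r-1)}$ is absolutely continuous on the line and $K^{(r)}$ has bounded variation. We refer to this as $(\mathrm C_r)$. Condition $(\mathrm C_2)$ asks slightly more than the two bounded derivatives in HK's conditional theorem, and less than the three or more they use to verify (1.1).

Let $c_1<c_2<m<c_3<c_4$ and $\mathcal S=[c_1,c_2]\cup[c_3,c_4]$. Condition $(\mathrm C_{\mathcal S})$ is that $f$ is differentiable at $m$ and has a continuous, nonvanishing derivative on a neighbourhood of $\mathcal S$. Every density in HK's class $\mathcal F_0$ satisfies this for every $\mathcal S$ interior to its support.

**Theorem 3.1.** *Assume $(\mathrm C_r)$ and $(\mathrm C_{\mathcal S})$, let $0<\gamma'\le\gamma<1/4$, and suppose $E|X_1|^\beta<\infty$ for some*
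$$\beta>\frac1{2(1-\gamma)(r+1)-1}. \tag{3.1}$$
*Then with probability 1, for all large $n$, all $h\in[n^{-\gamma},n^{-\gamma'}]$ and every sharpened dataset, $Y_i=X_i$ whenever $X_i$ or $Y_i$ lies in $\mathcal S$, and $\hat f_{\mathcal Y}=\hat f_{\mathcal X}$ on $\mathcal S$.*

For $h\asymp n^{-1/5}$ the requirement is $\beta>5/(8r+3)$. Nothing is assumed about the distance moved, the smoothness of the tails or the curvature at the mode. The bandwidth may be chosen from the data within the stated range.

For rates we need more regularity. Say that $(\mathrm C_\alpha)$ holds if $f$ is continuously differentiable, $f'$ vanishes only at $m$, $|f'(x)|\asymp|x-m|$ as $x\to m$, and $|f'(x)|\asymp|x|^{-\alpha-1}$ as $|x|\to\infty$.

**Theorem 3.2.** *Assume $(\mathrm C_r)$ and $(\mathrm C_\alpha)$ with $\alpha>1+5/(6r+1)$. Let $h\asymp n^{-1/5}$ and $\epsilon>0$. With probability tending to 1, every sharpened dataset has $Y_i=X_i$ whenever either point lies in*
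$$\{x:\ h(\log n)^3\le|x-m|\le h^{\epsilon-2/(\alpha+2)}\}. \tag{3.2}$$
*Furthermore, uniformly over sharpened datasets,*
$$\sup_{\mathbb R}|\hat f_{\mathcal Y}-\hat f_{\mathcal X}|=O_p\{h^{5\alpha/(2\alpha+3)-\epsilon}+h^2(\log n)^2\},\qquad \sup_{\mathbb R}|\hat f'_{\mathcal Y}-\hat f'_{\mathcal X}|=o_p(1). \tag{3.3}$$

Since $5\alpha/(2\alpha+3)>1$, the first bound improves on $o_p(h)$ by a power of $h$. The ends of (3.2) agree, up to the logarithm and the factor $h^\epsilon$, with the distances $h$ and $h^{-2/(\alpha+2)}$ at which HK found that noise in $\hat f'_{\mathcal X}$ becomes as large as $f'$.

The next result shows that these theorems cannot be reached by verifying (1.1) more carefully.

**Theorem 3.3.** *Assume $(\mathrm C_2)$, $h\asymp n^{-1/5}$, and $f(x)\asymp x^{-\alpha}$ as $x\to\infty$, where $\alpha>1$. There is $c>0$ such that, with probability tending to 1, every $\mathcal Y$ with $\hat f_{\mathcal Y}$ unimodal satisfies*
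$$h^2D(\mathcal X,\mathcal Y)\ge c\,n^{(8-\alpha)/(5\alpha)}.$$

Thus, contrary to a remark following HK's Theorem 3.3, the restriction $\alpha>8$ is necessary for (1.1). We do not claim that our own thresholds for finite $r$, or the rate in (3.3), are optimal.

## 4. Examples

Take $h\asymp n^{-1/5}$. The biweight kernel has $r=2$, so Theorem 3.1 needs a moment of order above $5/19$ and Theorem 3.2 needs $\alpha>18/13$. For the triweight, $r=3$ and the thresholds are $5/27$ and $24/19$. With either kernel the theorems give the following orders, apart from factors $n^{\pm\epsilon}$.

| Density | $\alpha$ | Lower bound for $h^2D$ | Data unaltered out to | Bound on the uniform change in $\hat f$ |
|---|---|---|---|---|
| Cauchy | 2 | $n^{3/5}$ | $n^{1/10}$ | $n^{-2/7}$ |
| $t_3$ | 4 | $n^{1/5}$ | $n^{1/15}$ | $n^{-4/11}$ |
| $t_5$ | 6 | $n^{1/15}$ | $n^{1/20}$ | $n^{-2/5}$ |

## 5. Technical Arguments

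### 5.1. Deterministic lemmas.

Take $m=0$ and assume $(\mathrm C_r)$. Measures are nonnegative unless called signed, and have finite tail functions $\bar\mu$. Given a real number $N>0$, call $\mu$ *discrete* if $N\bar\mu$ is integer-valued. Call it *admissible* if it is finite and discrete and $K_h*\mu$ is unimodal. Consecutive atoms of an admissible measure are less than $2h$ apart. An interval of length $h$ centred at $x$ has $\mu$-mass at most $h(K_h*\mu)(x)/K(1/2)$.

Write $\partial\mu=K_h'*\mu$, and say that $\mu$ *falls* where $\partial\mu\le0$. Let $[\mu]$ be the discrete measure with tail function $N^{-1}\lfloor N\bar\mu\rfloor$ almost everywhere. Since $\partial\mu=-K_h''*\bar\mu$,
$$|\partial\mu-\partial\nu|(x)\le\|K''\|_\infty h^{-3}\int_{x-h}^{x+h}|\bar\mu-\bar\nu|,\qquad|\partial[\mu]-\partial\mu|\le\frac C{Nh^2}. \tag{5.1}$$
Let $\sigma$ be signed, let $\chi$ be Lipschitz and constant near $\pm\infty$, and let $t$ be any constant. Integration by parts gives
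$$|\partial(\chi\sigma)(x)-\chi(x)\partial\sigma(x)|\le Ch^{-2}\sup_{|y-x|\le h}|\chi'(y)|\int_{x-h}^{x+h}|\bar\sigma-t|, \tag{5.2}$$
$$\overline{\chi\sigma}(x)=\chi(x)\bar\sigma(x)+\int_x^\infty\chi'\bar\sigma. \tag{5.3}$$

The first lemma makes a measure discrete without increasing its slope. It uses an elementary equal-weight quadrature; see Seymour and Zaslavsky (1984) and Peled (2010) for general results of this kind.

**Lemma 5.1.** *Let $b-a\ge h$ and let $N\bar\mu$ be integer-valued on $[b-h,\infty)$. There is a discrete $\mu'$ such that $\partial\mu'\le\partial\mu$ everywhere, $\bar\mu'=\bar\mu$ on $[b,\infty)$, and $|\bar\mu'-\bar\mu-\bar P|\le C/N$. Here $P$ is a measure on $(-\infty,b]$ with density at most $C(Nh)^{-1}\{(b-a)/h\}^{1/r}$ on $[a,b]$.*

*Proof.* There is an integer $k=k(r)$ with the following property. For each measurable $u:(0,1)\to[0,1]$ there are $z_1,\dots,z_k\in(0,1)$ such that
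$$\#\{i:z_i>x\}-k(1-x)-u(x)$$
is orthogonal on $(0,1)$ to all polynomials of degree at most $r-2$.

Indeed, this requires $\sum_iz_i^j$, for $1\le j<r$, to take a prescribed value within 1 of $k/(j+1)$. Let $k=l^2$ and start from $z_i=i/(k+1)$. For $1\le v<r$, move the $l$ points nearest to $v/r$ to that point. The power sums are now within $C(r)$ of their targets. Move each cluster as a unit. The Jacobian is $l$ times a fixed nonsingular matrix of Vandermonde type, so the attainable sums fill a ball of radius proportional to $l$. For large $l$ this ball contains the target.

Put $\rho=\{(b-a)/h\}^{1/r}$ and $A=C_1(Nh^2)^{-1}\rho^{1-r}$. Let $P_0$ and $P_1$ have densities $\rho/(Nh)$ and $2A(b-x)$ on $(-\infty,b]$. Then $P=P_0+P_1$ satisfies the density bound, and $\partial P\le-A$ on $(-\infty,b]$.

Let $\mu_1=[\mu+P_1]$. Divide $(-\infty,b]$ into cells of length $d=kh/\rho$, each of $P_0$-mass $k/N$. Apply the property above on each cell, with $u=N(\bar\mu+\bar P_1-\bar\mu_1)$. Put mass $1/N$ at each resulting point to form $Q$, and set $\mu'=\mu_1+Q$.

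The function $\bar\mu'-\bar\mu-\bar P$ is bounded by $(k+1)/N$, vanishes beyond $b$, and is orthogonal on each cell to polynomials of degree at most $r-2$. Approximate $K_h''(x-\cdot)$ on each cell by such a polynomial, and sum the oscillations of $K_h^{(r)}$ over the cells. This gives
$$|\partial\mu'-\partial\mu-\partial P|\le CN^{-1}d^{r-1}h^{-r-1}\le A$$
if $C_1$ is large. Hence $\partial\mu'\le\partial\mu$ on $(-\infty,b]$. On $(b-h,\infty)$ we have $\mu'-\mu=[P_1]+Q$, which is nonnegative and carried by $(-\infty,b]$. Its slope to the right of $b$ is therefore nonpositive. ∎

Next we join two measures that both have slope to spare. As before, $H=\bar\mu-\bar\xi$.

**Lemma 5.2.** *Let $I$ be an interval of length $\ell\le B$. Let $\xi$ and $\mu$ be discrete, with $\partial\xi,\partial\mu\le-c$ on $I$, where $0<c\le1$. Suppose $|H|\le\eta$ on $I$. Suppose also that on each subinterval of length $h$, the mass of $\xi$ lies in $[h/B,Bh]$ and $H$ oscillates by at most $\omega h$. Assume that $h/\ell$ and*
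$$c^{-1}\{\omega/\ell+\eta/\ell^2+1/(Nh^2)\}$$
*are sufficiently small in terms of $B$ and $K$. Then there is a discrete $\nu$ with $\partial\nu<0$ and $|\bar\nu-\bar\xi|\le C\eta+1/N$ on $I$, such that $\bar\nu=\bar\xi$ on a prescribed side of the middle third of $I$ and $\bar\nu=\bar\mu$ on the other side. The same holds with the signs of all slopes reversed.*

*Proof.* Halve the middle third. Let $\chi$ pass linearly from 0 to 1 across the half nearer $\mu$'s side, equalling 0 on $\xi$'s side and 1 on $\mu$'s side. Let $\psi$ be the triangular function of height 1 on the other half. Put
$$\nu_1=(1-\chi-t\psi)\xi+\chi\mu,\qquad t=\int\chi'H\Big/\int\psi\,d\xi .$$
Then $|t|\le C\eta/\ell\le1/2$, so $\nu_1\ge0$. By (5.3), $\bar\nu_1$ takes the required values on the two sides and is within $C\eta$ of $\bar\xi$ on $I$. By (5.2), $\partial\nu_1\le-c/2+C(\omega/\ell+\eta/\ell^2)$ on $I$. Take $\nu=[\nu_1]$ and use (5.1). ∎

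Fix $J=[j_0,j_1]\subset(0,\infty)$, $B\ge1$, $\beta>0$ and $0<\kappa\le1/2$. Write $\bar F(x)=\int_x^\infty f$. Condition $(\mathrm C_J)$ consists of the following.

- $h^{-5/2-\kappa}\le N\le h^{-B}$, and $\xi$ is finite and discrete.
- $f$ is bounded and nonincreasing on $[0,\infty)$. It need not integrate to 1.
- For $x\ge j_0$, $\bar F(x)\le Bx^{-\beta}$ and $|\bar\xi(x)-\bar F(x)|\le h^{3/2}$.
- On $J$, $f$ and $-f'$ are continuous with values in $[1/B,B]$, and $\partial\xi\le-1/B$.

Statements under $(\mathrm C_J)$ hold for all sufficiently small $h$, uniformly in $N,f,\xi$ and $\mu$.

Let $I=[a,a']$ be a fixed interval interior to $J$. A *completion on $I$* is a discrete $\nu$ that falls on $[a,\infty)$ and has $\bar\nu=\bar\xi$ on $(-\infty,a+h]$. Its *excess* over $\mu$ is
$$\mathcal E(\nu)=\int_a^\infty(|\bar\nu-\bar\xi|-|H|).$$

**Lemma 5.3.** *Assume $(\mathrm C_J)$ and fix $\delta>0$. Let $\mu$ be admissible and $\int_I|H|=O(he)$, where $h\le e\le h^\delta$. Then there is a completion $\nu$ on $I$ with $\bar\nu=\bar\mu$ on $[a',\infty)$ and $\mathcal E(\nu)\le Che^{5/4}$.*

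*Proof.* The measure $\mu$ falls to the right of the midpoint of $I$. Otherwise $K_h*\bar\mu$ would be concave on the second quarter of $I$, where it is within $O(h)$ in $L_1$ of the strongly convex function $\bar F$.

Put $\ell=e^{1/2}$. By averaging, the right half of $I$ contains an interval $[z-2\ell,z+2\ell]$ on which $\int|H|\le Che\ell$. By Markov's inequality, for large $C_1$ the set
$$\mathcal G=\Big\{y\in[z,z+\ell]:\int_{y-2h}^{y+2h}|H|\le C_1h^2e\Big\}$$
has Lebesgue measure $|\mathcal G|\ge\ell/2$. Define
$$\lambda=\log(1/h)/|\mathcal G|,\qquad\chi_1(x)=\exp\{-\lambda|\mathcal G\cap(-\infty,x]|\},\qquad\chi=(\chi_1-h)/(1-h).$$
Then $\chi=1$ to the left of $z$, $\chi=0$ to the right of $z+\ell$, and $\lambda h\to0$.

Let $\mu_1=(1-\chi)\mu+\chi\xi+V$, where $V$ has density $2h(z+3\ell/2-x)_+$. Apply (5.2) with $\sigma=\mu-\xi$. The error is zero unless $[x-h,x+h]$ meets $\mathcal G$. In that case it is at most $C\lambda e\chi_1(x)=o\{\chi(x)+h\}$, while $\partial V(x)\le-h$. Therefore $\partial\mu_1\le-\chi/(2B)$ on $[z-2\ell,\infty)$.

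Apply Lemma 5.1 to $\mu_1$ on $[z-2\ell,z+2\ell]$, obtaining $\mu_2$. Since $N\ge h^{-5/2}$ and $r\ge2$, the density of $P$ on this interval is at most $Ch\ell^{1/2}$. By (5.3),
$$\bar\mu_2(x)-\bar\xi(x)=\{1-\chi(x)\}H(x)-\int_x^\infty\chi'H+\bar V(x)+\bar P(x)+O(1/N).$$
Here $\int|\chi'H|\le Che\log(1/h)$, so on this interval all terms after the first are $O(h\ell^{3/2})$.

Lemma 5.2 therefore applies on $[z-\ell,z]$, with $\eta=Ch\ell^{3/2}$ and $\omega=Ch\ell^{1/2}$. It joins $\xi$ on the left to $\mu_2$ on the right. The resulting completion has excess at most $Ch\ell^{5/2}$. ∎

The next two lemmas handle a measure $\mu$ not known to be close to $\xi$. The first is stated for bandwidth 1.

**Lemma 5.4.** *For each $\epsilon\in(0,1)$ there are $R\ge4$ and $\gamma_0>0$ with the following property. Suppose $\phi=K*\mu$ is nonincreasing on $[-R,\infty)$, $\phi(0)\le1$, and $\phi(-R)-\phi(R)\le\gamma_0$. Then there is a measure $\mu^\circ$, equal to $\mu$ on $(3,\infty)$, such that $K*\mu^\circ$ is nonincreasing on $\mathbb R$ and equals $\phi(0)+\epsilon$ on $(-\infty,-4]$.*

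*Proof.* Suppose instead that $\mu_j$ is a counterexample for $R=j$ and $\gamma_0=1/j$. The $\mu_j$ are locally uniformly bounded, so along a subsequence they converge vaguely to a locally finite $\nu\ge0$. The function $K*\nu$ equals the constant $c=\lim_j(K*\mu_j)(0)$.

Let $\theta$ rise linearly from 0 to 1 on $[-1,1]$, and let $\sigma$ fall linearly from 1 to 0 on $[-3,3]$, both being constant elsewhere. Put
$$\mu_j^\circ=\theta\mu_j+(1-\theta)\nu+e_j\sigma\,dx,\qquad e_j=(K*\mu_j)(0)+\epsilon-c\to\epsilon .$$
Then $K'*\mu_j^\circ=\theta\,(K'*\mu_j)+r_j+e_jK*\sigma'$, where
$$r_j(x)=\int K'(x-y)\{\theta(y)-\theta(x)\}\,(\mu_j-\nu)(dy).$$
The function $r_j$ vanishes outside $[-2,2]$. It tends to zero uniformly, by vague convergence and equicontinuity. The other two terms are nonpositive, and $K*\sigma'=-1/6$ on $[-2,2]$. So for large $j$, $\mu_j^\circ$ has all the required properties, a contradiction. ∎

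Put $\Delta(b)=N^{-1}(b/h)^{1+1/r}+h^{3/2}$.

**Lemma 5.5.** *Assume $(\mathrm C_J)$, fix $\delta\in(0,1)$ and put $\tau=h^\delta$. Let $\mu$ be admissible, and suppose*
$$b\ge1/\tau,\quad\Delta(b)\le\tau,\quad\bar\mu(-b/2)\ge1/2,\quad\max\{\bar\mu(b/4),\bar F(b/4)\}\le\tau^2 .$$
*Then there is a completion $\nu$ on $I$ with $\bar\nu=\bar\mu$ on $[2b,\infty)$ and*
$$\mathcal E(\nu)+\int_{a'}^{2b}(K_h*\bar\mu-\bar F-\tau)_+\le C\{b\Delta(b)+h\tau\log(1/h)\}. \tag{5.4}$$

*Proof. Step 1: A convex target.* Write $\Phi=K_h*\bar\mu$, $\phi=-\Phi'=K_h*\mu$ and $s=\tau/b$. Let $t$ be the minimum over $x\ge0$ of $\max(\Phi,\bar F)(x)+sx$, attained at $x_0$, and put $T(x)=t-sx$. Trying $x=b/2$ shows that $t\le3\tau/4$.

Let $[x_0,z]$ be the longest interval starting at $x_0$ on which $\Phi\le T$. Then $z\le t/s\le3b/4$, $\Phi(z)=T(z)$ and $\phi(z)\le s$. Moreover $\phi$ is nonincreasing on $[z,\infty)$. If it were not, unimodality would give $\phi\le s$ on $(-\infty,z]$, and hence $1/2\le\Phi(-b)\le\Phi(z)+2bs\le3\tau$.

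Define $G=\max(\bar F,T)$ on $[0,x_0]$, $G=T$ on $[x_0,z]$, and $G=\Phi$ on $[z,\infty)$. This function is convex. Its negative right derivative $g$ satisfies $g\ge s$ on $[0,z)$ and $g=\phi\le s$ on $[z,\infty)$.

Since $T\le\max(\Phi,\bar F)$, the function $G$ lies between $\Phi$ and $\bar F$. Also $G\le\max(\bar F,\tau)$. Hence
$$|G-\bar F|\le|\Phi-\bar F|-(\Phi-\bar F-\tau)_+. \tag{5.5}$$
Because $\bar F(x_0)\le\tau$, the point $x_0$ lies beyond a fixed neighbourhood of $I$, and $G=\bar F$ on that neighbourhood.

*Step 2: Layers.* Put $q=g+s\tau$. Then $s\tau\le q\le2s$ on $[z,\infty)$. Also $q\le5s\tau$ on $[b,\infty)$, because $\phi(b)\le4\Phi(3b/4)/b$.

Let $p=\lceil2/\delta\rceil$ and $\epsilon=1/p$, and take $R,\gamma_0$ from Lemma 5.4. Call $y\ge z+Rh$ *good* if $q(y-Rh)\le(1+\gamma_0)q(y+Rh)$. On $[z,\infty)$ the function $\log q$ decreases by at most $\log(2/\tau)$. So every subinterval of length $Ch\log(1/h)$ contains a good point.

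Choose good points $y_0>y_1>\dots>y_{M-1}$ with $b\le y_1<y_0\le b+1$, and put $y_M=z-h$, in such a way that all gaps are at most $Ch\log(1/h)$. Write $q_k=q(y_k)$.

For $k<M$, apply Lemma 5.4 to the measure $A\mapsto\mu(y_k+hA)/(hq_k)$ and undo the scaling. This gives a measure $\mu_k$ that falls everywhere and equals $\mu$ beyond $y_k+3h$. It satisfies $K_h*\mu_k\le4s$ and
$$(K_h*\mu_k)(x)=\min\{g(x),g(y_k)\}+\epsilon q_k1(x\le y_k)\qquad(x\ge0,\ |x-y_k|\ge4h). \tag{5.6}$$
In particular, $\mu_k$ gives mass at most $Chs$ to each interval of length $h$, and so $|\bar\mu_k(x)-\int_x^\infty K_h*\mu_k|\le Chs$.

*Step 3: Mixing the layers.* Put $W_{-1}=0$, and for $0\le k<M$ let
$$W_k=\min\{1,(q_{k+1}/s)^p\},\qquad w_k=W_k-W_{k-1}.$$
The weights $w_k$ are nonnegative, and they sum to 1 because $q_M\ge s$. Also $w_0\le(5\tau)^p\le Ch^2$. For $k\ge1$ we have $W_{k-1}/W_k\ge(q_k/q_{k+1})^p\ge1-p(1-q_k/q_{k+1})$, whence
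$$\epsilon w_kq_k\le W_k(q_{k+1}-q_k). \tag{5.7}$$

Let $\varphi_k(v)=\min\{1,(v-q_k)_+/(q_{k+1}-q_k)\}$ if $k\ge1$ and $w_k>0$, and let $\varphi_k=0$ otherwise. Define
$$\Gamma(v)=\sum_{k<M}w_k\{(v-q_k)_+-\epsilon q_k\varphi_k(v)\}.$$
This function vanishes for $v\le q_0$ and has slope 1 for $v\ge q_M$. By (5.7) it is nondecreasing. Therefore
$$\mu^*=\sum_{k<M}w_k\mu_k+\Gamma\{q(x)\}1(x\ge0)\,dx$$
is nonnegative, falls on $[h,\infty)$, and equals $\mu$ beyond $y_0+3h$.

The weighted sum of the right sides of (5.6), plus $\Gamma\{q(x)\}$, equals
$$g(x)+\epsilon\sum_{k<M}w_kq_k\big[1(x\le y_k)-\varphi_k\{q(x)\}\big].$$
For $k\ge1$ with $w_k>0$, the bracket lies in $[0,1]$ and vanishes outside $[y_{k+1},y_k]$. The term $k=0$ has integral $O(h^2)$ over $[0,\infty)$. Consequently
$$|\bar\mu^*-G|\le C\{hs\log(1/h)+h^2\}\quad\text{on }[0,\infty).$$
Near $I$, $\Gamma(q)$ equals $f$ plus a constant of size $O(s)$. So on $I$ we have $\partial\mu^*\le-1/B$, and $\bar\mu^*-\bar F$ oscillates by $O(hs)$ over intervals of length $h$.

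*Step 4: Rounding and joining.* Apply Lemma 5.1 to $\mu^*$ on $[0,2b]$. There $P$ has density at most $C\Delta(b)/b$. Join $\xi$ to the resulting measure by Lemma 5.2 on $I$, which is permitted because $\eta$ and $\omega$ are $o(1)$. We obtain a completion $\nu$ with $\bar\nu=\bar\mu$ on $[2b,\infty)$ and
$$|\bar\nu-\bar\xi|\le|G-\bar F|+C\{hs\log(1/h)+\Delta(b)\}\quad\text{on }[a,2b].$$

Finally, symmetry of $K$ and monotonicity of $f$ give $0\le(K_h*\bar F-\bar F)(x)\le h\{f(x-h)-f(x+h)\}$ for $x\ge a'$. Hence
$$\int_{a'}^{2b}|\Phi-\bar F|\le\int_a^{2b+h}|\bar\mu-\bar F|+Ch^2\le\int_a^{2b}|H|+2bh^{3/2}+h\tau^2+Ch^2 .$$
The last two displays, (5.5), and the identity $G=\bar F$ on $I$ give (5.4). ∎

We can now show that a measure which no completion improves by much must be very close to $\xi$.

**Lemma 5.6.** *Assume $(\mathrm C_J)$. Let $\mu$ be admissible, with $\bar\mu(0)\ge1/2$ and*
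$$\int_{j_0}^\infty\bar\mu\le h^{1+\kappa}N^{r/(r+1)}. \tag{5.8}$$
*Let $0\le\vartheta\le h^{1+\kappa}$. Suppose that for each $I=[a,a']$, each $b\ge j_1$, and each completion $\nu$ on $I$ with $\bar\nu=\bar\mu$ on $[2b,\infty)$,*
$$\int_{j_0}^a|H|\le\mathcal E(\nu)+b\vartheta. \tag{5.9}$$
*Then $\int_{j_0}^a|H|=O(h^{9/4}+\vartheta)$ for each fixed $a\in(j_0,j_1)$.*

*There is also a two-sided form. Let $\mu$ and $\xi$ be probability measures, and drop the assumption on $\bar\mu(0)$. Assume $(\mathrm C_J)$ and (5.8) both before and after reflection in the origin, possibly with different intervals $J$. If the sum of the two versions of (5.9) holds for each pair of completions, the conclusion holds on both sides.*

*Proof.* Put $b_0=h^{1+\kappa/2}N^{r/(r+1)}$, $b_*=h^{-\kappa/5}$ and $b_{j+1}=\max(b_jh^{\kappa/4},b_*)$. We have $b_0\ge b_*$, and the sequence reaches $b_*$ in a bounded number of steps. Throughout, $\Delta(b_j)\le2h^{\kappa/2}$.

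We claim that each $\bar\mu(b_j/4)$ is at most a fixed positive power of $h$. For $j=0$ this follows from (5.8). If it holds for $j$, then Lemma 5.5 applies with $b=b_j$ and some small $\delta$. Together with (5.9) it gives
$$\int_{a'}^{2b_j}(K_h*\bar\mu-\bar F-h^\delta)_+\le Cb_jh^{\kappa/2}.$$
Restrict the integral to $[b_{j+1}/16,b_{j+1}/8]$ and use monotonicity. This yields
$$\bar\mu(b_{j+1}/4)\le\bar F(b_{j+1}/16)+h^\delta+Ch^{\kappa/4},$$
which proves the claim.

Now apply Lemma 5.5 with $b=b_*$, noting that $b_*\{\Delta(b_*)+\vartheta\}\le3h^{1+\kappa/2}$. By (5.9),
$$\int_{j_0}^a|H|=O(he)\quad\text{for every fixed }a<j_1,$$
with $e=h^{\delta'}$ for some $\delta'\in(0,\kappa)$. Lemma 5.3 and (5.9) allow $e$ in this statement to be replaced by $\max(e^{5/4},h,\vartheta/h)$. After boundedly many replacements $e=\max(h,\vartheta/h)$, and one more application gives the result.

In the two-sided case, carry out each step on both sides together. The terms being bounded are nonnegative, so a bound on their sum bounds each. The hypothesis $\bar\mu(-b/2)\ge1/2$ follows from the claim for the opposite tail. ∎

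For the last lemma, $\xi$ and $\mu$ are the empirical measures of the sample and of a sharpened dataset.

**Lemma 5.7.** *Let $y_2>y_1+6h$, and let $\xi$ fall on $[y_1,y_2]$. Suppose that for $y=y_1,y_2$, the integral $\int_{y-3h}^{y+3h}|H|$ is strictly less than both*
$$\frac{h^3}{\|K''\|_\infty}\min_{|x-y|\le2h}\{-\partial\xi(x)\}\qquad\text{and}\qquad\frac h2\min\{\xi(y-h/2,y],\ \xi(y,y+h/2]\}.$$
*Then $H=0$ on $(y_1+h,y_2-h)$.*

*Proof.* The second bound implies $\bar\mu(y+h)\le\bar\xi(y)\le\bar\mu(y-h)$. For instance, if the first inequality failed we would have $H\ge\xi(y,y+h/2]$ throughout $[y+h/2,y+h]$.

Let $\pi$ be projection onto the interval $[\bar\xi(y_2),\bar\xi(y_1)]$, and put $\bar\nu=\bar\mu-\pi(\bar\mu)+\pi(\bar\xi)$. This is the tail function of an empirical measure, and it lies between $\bar\mu$ and $\bar\xi$. It equals $\bar\mu$ outside $[y_1-h,y_2+h]$, and equals $\bar\xi$ on $[y_1+h,y_2-h]$.

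By (5.1), both $\partial\mu$ and $\partial\nu$ are negative within $2h$ of $y_1$ and of $y_2$. Hence $\mu$ falls on $[y_1-2h,\infty)$, and so does $\nu$. Thus $\nu$ is admissible. Optimality of $\mu$ and right continuity of $H$ give the result. ∎

### 5.2. Proof of Theorem 3.1.

Take $N=n$ and, without loss, $\beta\le1$. The inequality $P(\sup|\bar\xi-\bar F|>t)\le2e^{-2nt^2}$ (Massart (1990)) and the strong law show that, almost surely for large $n$,
$$\sup|\bar\xi-\bar F|\le(n^{-1}\log n)^{1/2}=o(h^2),\qquad n^{-1}\sum_i|X_i|^\beta\le C .$$
The rest of the proof is deterministic and uniform in $h$.

By (5.1), $\partial\xi=f'+o(1)$ near $\mathcal S$. For small fixed $\zeta>0$, $(\mathrm C_J)$ therefore holds with $J=[c_3-2\zeta,c_4+2\zeta]$, and likewise on the left.

*Verification of (5.8).* Put $T=\max|Y_i|$ and $\Lambda=n^{-1}\sum|Y_i|$. Moving all data to 0 is feasible, so $\sum(|X_i-Y_i|-|X_i|)\le0$. Since $|X_i-Y_i|-|X_i|\ge|Y_i|-2\min(|X_i|,T)$, it follows that $\Lambda\le CT^{1-\beta}$.

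Gaps in $\mathcal Y$ are less than $2h$. So either all the $|Y_i|$ are at least $T/2$, or at least $T/(4h)$ of them are. In both cases $T^{1+\beta}\le Cnh$, and
$$\Lambda\le C(nh)^{(1-\beta)/(1+\beta)}.$$
By (3.1), this is at most $h^{1+\kappa}n^{r/(r+1)}$ for small $\kappa$ and large $n$.

*A competitor near the mode.* Let $I^+=[c_3-4\zeta,c_3-3\zeta]$ and $I^-=[c_2+3\zeta,c_2+4\zeta]$. Choose a fixed $W$ with $I^\pm\subset(-W+h,W-h)$. Let $f_1=f(0)$ on $[-2h,2h]$ and $f_1=f$ elsewhere. Let $\lambda$ be the measure with density $f_1(x)+A(W-|x|)_+$, where $A=C_1/(nh^2)$. Define $\mu^\circ$ to have, almost everywhere, the tail function
$$n^{-1}\big\lfloor n\{\bar\xi(0)+\bar\lambda(x)-\bar\lambda(0)\}_+\big\rfloor .$$

On the convex hull of $I^-\cup I^+$, $\partial\mu^\circ$ is a sum of three terms:

- $K_h'*f_1$, which vanishes on $[-h,h]$, is nonnegative to the left of it and is nonpositive to the right;
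- $-2A\int_0^{x/h}K$;
- a rounding error, bounded by $C/(nh^2)$, whose Lipschitz constant is at most $C/(nh^3)$ because $K''$ has bounded variation.

So for large $C_1$, on that hull $\partial\mu^\circ$ is positive to the left of $-h/2$, strictly decreasing on $[-h/2,h/2]$, and negative to the right of $h/2$. On the same set, $|\bar\mu^\circ-\bar\xi|$ is at most
$$\eta=\sup_{|x|\le W}|(\bar\xi-\bar F)(x)-(\bar\xi-\bar F)(0)|+\int|f_1-f|+AW^2+n^{-1}. \tag{5.10}$$
Since $f'(0)=0$, we have $\eta=o(h^2)$. Apply Lemma 5.2 on $I^-$ and on $I^+$, with $\omega=2\eta/h$. This produces an empirical measure $\xi^\circ$ whose tail function is that of $\mu^\circ$ between these intervals and that of $\xi$ beyond them. It satisfies $\int|\bar\xi^\circ-\bar\xi|\le CW\eta$.

*Conclusion.* Any left completion and any right completion, with $\xi^\circ$ between them, form an admissible empirical measure. Optimality of $\mu$ therefore gives the summed form of (5.9), with $\vartheta=o(h^2)$. By Lemma 5.6, $\int_{c_3-\zeta}^{c_4+\zeta}|H|=o(h^2)$.

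By averaging, there are $y_1\in[c_3-\zeta,c_3-\zeta/2]$ and $y_2\in[c_4+\zeta/2,c_4+\zeta]$ at which the integrals in Lemma 5.7 are $o(h^3)$. So $H=0$ on a fixed neighbourhood of $[c_3,c_4]$, and by reflection the same is true of $[c_1,c_2]$. The theorem follows from the remark after (2.1). ∎

### 5.3. Proof of Theorem 3.2.

We may take $\epsilon$ small. Put $L=h^{\epsilon-2/(\alpha+2)}$ and $L_1=h^{\epsilon-5/(2\alpha+3)}$, fix $\mathcal S$, and let $F$ denote the sampled distribution. We work on an event, of probability tending to 1, on which three things hold.

First, $H=0$ near $\mathcal S$, by Section 5.2. Second, $\bar\xi\le\bar F\log n$, since $P(\sup\bar\xi/\bar F\ge t)=1/t$ for $t\ge1$ (Daniels (1945)). Third, for all intervals $A$,
$$|\xi(A)-F(A)|\le C\big[\{F(A)n^{-1}\log n\}^{1/2}+n^{-1}\log n\big]. \tag{5.11}$$
The last bound follows from Bernstein's inequality, applied to intervals with endpoints $F^{-1}(j/n)$. It implies
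$$|\hat f_{\mathcal X}-K_h*f|\le Ch^2(\log n)^{1/2},\qquad|\partial\xi-K_h*f'|\le Ch(f\log n)^{1/2}+Ch^3\log n. \tag{5.12}$$
Thus $\partial\xi/f'$ is bounded above and below by positive constants on $h\log n\le|x|\le ML$, for any fixed $M$.

Since $H=0$ near $\mathcal S$, the central part of $\mu$ and each of its two tails can be replaced separately. We treat only the right tail.

*Step 1: The mode.* Construct $\xi^\circ$ as in Section 5.2, now with $I^\pm=\pm[\ell,2\ell]$, $W=3\ell$ and $\ell=h\log n$. By (5.10) and (5.11), $\eta=O(h^3\log n)$. Lemma 5.2 applies with $c\asymp\ell$, because $\omega/\ell+\eta/\ell^2+1/(nh^2)=O(h)$. Optimality gives
$$\int_{c_1}^{c_4}|H|\le Ch^4(\log n)^2. \tag{5.13}$$
Hence on $[c_1,c_4]$ the estimator changes by $O\{h^2(\log n)^2\}$, and its derivative by $O\{h(\log n)^2\}$.

*Step 2: Rescaling the tail.* To work *at scale $x$* means to divide lengths by $x$ and multiply masses by $x^{\alpha-1}$. The bandwidth becomes $\tilde h=h/x$, and $N=nx^{1-\alpha}$. Take $J=[1,2]$ and $\beta=\min(\alpha-1,1/2)$, so that $\beta>5/(6r+1)$. The conditions on $f$ in $(\mathrm C_J)$ hold uniformly for large $x$.

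For $x\asymp L$, $N\tilde h^3$ grows like a power of $n$. So (5.11) and (5.12) show that $(\mathrm C_J)$ holds for $\xi$ at these scales.

Use Lemma 5.2 at scale $L$ to join $\xi$ on the left to $[F]$ on the right, and call the result $\xi'$. In original units, $\partial[F]=K_h*f'+O(h^3)$ and $h^3=o(L_1^{-\alpha-1})$. Hence $\xi'$ falls on $[c_3,ML_1]$. Also
$$\sup|\bar\xi'-\bar\xi|\le C(L^{1-\alpha}n^{-1}\log n)^{1/2}.$$
For $x\le L_1$, $N\tilde h^{5/2}$ is at least a positive power of $n$. So $(\mathrm C_J)$ holds for $\xi'$, with a fixed small $\kappa$, at all scales $x\in[3L,L_1]$.

We apply Lemma 5.6 in two cases:

- (A) at scale $4L$, with reference measure $\xi$ and $\vartheta=0$;
- (B) at scale $x\in[3L,L_1]$, with reference measure $\xi'$ and $\vartheta=Cx^{\alpha-1}(L^{1-\alpha}n^{-1}\log n)^{1/2}$.

In either case a completion can be joined to $\mu$ over the original interval $[c_3,c_4]$, giving an admissible competitor. Thus (5.9) follows from optimality and, in case (B), the triangle inequality. The bound $\vartheta\le\tilde h^{1+\kappa}$ holds for small $\epsilon$ and $\kappa$, because
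$$\frac52-\frac3{\alpha+2}>\frac{5\alpha}{2\alpha+3}. \tag{5.14}$$
Clearly $\bar\mu(0)\ge1/2$ in rescaled units.

It remains to check (5.8), again in rescaled units. Deleting all atoms of the reference measure beyond $M$ leaves it falling on $[1,\infty)$. For large fixed $M$, Lemma 5.2, with $\omega=0$ and $\eta\le CM^{1-\alpha}$, joins the reference measure to this truncation. Comparing $\mu$ with the resulting completion gives $\int_1^\infty|\bar\mu-\bar\xi|\le C+\int_1^\infty\bar\xi$. If $T$ is the greater of 2 and the largest atom of $\mu$, it follows that
$$\int_1^\infty\bar\mu\le C+2\int_1^T\bar\xi\le CT^{1-\beta}\log n .$$
If $T>2$, the bound on gaps gives $\int_1^\infty\bar\mu\ge(T-1)^2/(4N\tilde h)$. Therefore
$$\int_1^\infty\bar\mu\le C(\log n)^2(N\tilde h)^{(1-\beta)/(1+\beta)}.$$
Since $N\tilde h\ge N^{3/5}$ and $\beta>5/(6r+1)$, this implies (5.8) for small $\kappa$.

*Step 3: The unaltered data.* In case (A) we obtain $\int_1^{7/4}|H|=O(\tilde h^{9/4})$. The hypotheses of Lemma 5.7 are invariant under rescaling, so by averaging they hold at some $y_2\in[5L,6L]$. By (5.13) they hold at $y_1=h(\log n)^3/2$. Thus $H=0$ on $(y_1+h,4L]$, which proves the assertion about (3.2).

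*Step 4: The remaining tail.* In case (B), $\vartheta\ge N^{-1/2}\ge\tilde h^2$. Lemma 5.6 therefore gives $\int_{9/8}^{13/8}|\Phi-\bar F|\le C\vartheta$, where $\Phi=K_{\tilde h}*\bar\mu$.

On this interval $\phi=-\Phi'$ is nonincreasing and $f$ is Lipschitz. Suppose $|\phi-f|=d$ at a point of $[5/4,3/2]$. Then $\phi-f$ keeps its sign, and has size at least $d/2$, on an adjacent interval of length $l=\min\{d/(2B),1/8\}$. So $dl^2\le C\vartheta$, and hence $d\le C\vartheta^{1/3}$.

In original units this bound is $Cx^{-\alpha}\vartheta^{1/3}$, which decreases in $x$. Consequently, on $[15L/4,3L_1/2]$ we have $\hat f_{\mathcal Y}\le Cf$ and
$$|\hat f_{\mathcal Y}-f|\le CL^{-(5\alpha+1)/6}(n^{-1}\log n)^{1/6}\le h^{5/2-3/(\alpha+2)-C\epsilon}. \tag{5.15}$$
Beyond $L_1$, monotonicity gives $\hat f_{\mathcal Y}+f\le CL_1^{-\alpha}$. Also $|K_h*f-f|\le ChL^{-\alpha-1}\le Ch^2$ beyond $L$. Together with (5.12) and (5.14), these bounds prove the first part of (3.3), after renaming $\epsilon$.

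For the derivative, put $u=\hat f_{\mathcal Y}-K_h*f$. On $[15L/4+2h,5L_1/4]$, (5.15) gives $|u|\le Ch^{3/2}$. There $u'$ has Lipschitz constant at most $CL^{-\alpha}h^{-2}\le Ch^{-4/3}$. Taylor's formula with step $h^{17/12}$ then gives $|u'|\le Ch^{1/12}$. Beyond $5L_1/4$, $|u'|\le CL_1^{-\alpha}/h\to0$. The second part of (3.3) now follows from (5.12). ∎

### 5.4. Proof of Theorem 3.3.

Put $x=M(nh)^{1/\alpha}$, so that $nx^{1-\alpha}=M^{-\alpha}x/h\to\infty$ and $x/h=o(n)$. Fix $M$ large. With probability tending to 1, at most $x/(4h)$ observations exceed $x$, and at least $c'x/h$ exceed $4x$, for some $c'>0$.

If no $Y_i$ exceeds $3x$, each observation beyond $4x$ moves at least $x$. Then $D\ge c'x^2/h$.

If some $Y_i$ exceeds $3x$, then at least $x/(2h)$ of the $Y_i$ exceed $2x$, because gaps are less than $2h$. At least $x/(4h)$ of these come from observations not exceeding $x$. Then $D\ge x^2/(4h)$.

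In both cases $h^2D$ is at least a constant multiple of $hx^2\asymp n^{(8-\alpha)/(5\alpha)}$. ∎
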